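# Rainbow Differential Privacy Without Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rainbow differential privacy (DP), datasets are the vertices of a graph and each dataset ranks the $q$ possible outputs. An optimal mechanism is known to exist once homogeneous output probabilities are prescribed wherever the ranking changes. We ask what remains when nothing is prescribed and mechanisms need only be *faithful*, meaning that a preferred output is never less likely than a less preferred one. We show that for $\varepsilon\le 1$ and any fixed $\eta>0$, every rainbow graph has one faithful $\varepsilon$-DP mechanism that competes with all others, on all datasets at once. It is within a factor $O(\log q)$ for every nonnegative utility, and within a factor $O(q^{3/2+\eta})$ for every nonnegative loss, that agrees with the rankings. The constants depend on neither the graph nor $\varepsilon$. We then show that the factor $\log q$ and the exponent $3/2$ are both optimal, already on trees. We also give a closed form mechanism with loss factor $2q(q-1)$ for every $\varepsilon>0$.

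## I. Introduction

Differential privacy (DP) [1] limits how much the output distribution of a mechanism may change between neighboring datasets. Accuracy on one dataset therefore comes at the expense of accuracy on others, and a mechanism that is best for every purpose is rare. One exists for a single count, up to post-processing [2], but not for many other queries [3].

The graph coloring approach to DP obtains such mechanisms by fixing a boundary condition. It was developed for binary queries in [4], [5]. Zhou et al. [6] extended it to $q$ outputs, or colors, by giving each dataset a ranking of the colors, called a rainbow. They prescribe the mechanism at every dataset that has a neighbor with a different rainbow, using one distribution per rainbow, and compute the optimal extension for $q=3$. Gu et al. [7] solved this homogeneous problem for all $q$, for approximate DP, and under the stronger dominance ordering. They also showed that an optimal extension can fail to exist without homogeneity.

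These results compare only mechanisms with the same boundary values, and homogeneity itself can be expensive. A dataset is on the boundary as soon as a neighbor swaps its two least preferred colors, however secure its first choice may be. The optimal extension may also disagree with the rainbow: in [6, Example 2], the third color is more likely than the second at every distance from the boundary.

In this paper, we discard the boundary condition and require agreement with the rainbow instead. We call a mechanism *faithful* if its output probabilities at each dataset are ordered as that dataset's rainbow. Some restriction of this kind is needed, since a constant mechanism has zero loss wherever its output is the first choice. We ask how close a single faithful mechanism can come to dominating all the others.

Related monotonicity requirements have been studied for counts [8] and for selection with numerical scores [9]. The closest comparison we know of is that of Asi and Duchi [10], whose unbiased mechanisms are required to make the true answer a most likely output. They show that the inverse sensitivity mechanism, an instance of the exponential mechanism [11], matches the error probability of every unbiased $\varepsilon$-DP mechanism when it is given the larger budget $4\varepsilon$. We keep the budget fixed. At a fixed budget, both that mechanism and the faithful boundary homogeneous mechanisms can be worse than optimal by an unbounded factor, even for three colors (Section VI).

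We show that the unavoidable factor is bounded in terms of $q$ alone, and we determine its growth. For $\varepsilon\le 1$, it is $\Theta(\log q)$ for utilities and $q^{3/2+o(1)}$ for losses. For each fixed $\eta>0$, one mechanism achieves $O(\log q)$ and $O(q^{3/2+\eta})$ together (Theorems 2 and 3). We begin with a closed form mechanism that has a weaker factor but works for all $\varepsilon$ (Theorem 1). It identifies the exact exponential rate at which each color can be suppressed.

## II. Setting

We use the model of [6]. A *rainbow graph* $(\mathcal D,\sim,f)$ consists of a finite graph of datasets and, for each $d\in\mathcal D$, an ordering $f(d)=(f(d)_1,\dots,f(d)_q)$ of a set $\mathcal V$ of $q\ge2$ colors. The color $f(d)_k$ has *rank* $k$ at $d$, and rank $1$ is the most preferred. We fix $\varepsilon>0$, give every edge length $\varepsilon$, and write $\operatorname{dist}$ for the resulting distance.

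A *weight* is a function $w:\mathcal D\times\mathcal V\to[0,\infty)$. We write $w_k(d)=w(d,f(d)_k)$. A mechanism is identified with the weight $M(d,v)=\Pr[M(d)=v]$.

**Definition 1.** A function $\varphi:\mathcal D\to[0,\infty)$ is *$\theta$-smooth* if $\varphi(d)\le e^{\theta\varepsilon}\varphi(d')$ whenever $d\sim d'$. A weight $w$ is *$\theta$-regular* if every $w(\cdot,v)$ is $\theta$-smooth and $w_1(d)\ge\dots\ge w_q(d)$ for every $d$. A *faithful $\varepsilon$-DP mechanism* is a $1$-regular weight that sums to $1$ at every dataset. We denote the set of these mechanisms by $\mathfrak F$.

The set $\mathfrak F$ contains the uniform mechanism, and every $M\in\mathfrak F$ has $M_1(d)\ge1/q$. Smoothness and regularity are preserved by sums, infima and suprema. The parameter $\theta$ adds under products and is multiplied by $\gamma$ under the power $\gamma>0$. The reciprocal of a positive $\theta$-smooth function is $\theta$-smooth.

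**Definition 2.** A mechanism $M\in\mathfrak F$ is *$(\alpha,\beta)$-competitive* if, for all $M'\in\mathfrak F$, all $d\in\mathcal D$ and all $k$,
$$\sum_{i\le k}M_i(d)\ge\frac1\alpha\sum_{i\le k}M'_i(d)\qquad\text{and}\qquad\sum_{i>k}M_i(d)\le\beta\sum_{i>k}M'_i(d).$$

By summation by parts, the first condition says that $M$ earns at least $1/\alpha$ of the expected utility of $M'$, for every nonnegative utility that is nonincreasing in the rank. The second says that $M$ incurs at most $\beta$ times the expected loss of $M'$, for every nonnegative loss that is nondecreasing in the rank. The competitor $M'$ may be chosen with knowledge of the dataset and the objective. The case $\alpha=\beta=1$ is the dominance ordering of [7].

Privacy and faithfulness propagate together along the following walks.

**Definition 3.** A *rainbow walk* is a sequence of pairs in $\mathcal D\times\mathcal V$ formed by two kinds of moves. A move from $(d,v)$ to $(d',v)$ with $d\sim d'$ has length $\varepsilon$. A move from $(d,v)$ to $(d,v')$, where $d$ prefers $v$ to $v'$, has length $0$. The *rainbow distance* $h(d,v)\in[0,\infty]$ is the least length of a rainbow walk from $(d,v)$ to a pair of the form $(z,f(z)_1)$.

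**Lemma 1.** (a) If $w$ is $\theta$-regular, then every $w_k$ is $\theta$-smooth.

(b) If $w$ is $1$-regular and a rainbow walk of length $s$ leads from $(d,v)$ to $(z,v')$, then $w(z,v')\le e^sw(d,v)$.

*Proof.* Let $d\sim d'$. There are $k$ colors of weight at least $w_k(d)$ at $d$, and they have weight at least $e^{-\theta\varepsilon}w_k(d)$ at $d'$. Since $w_k(d')$ is the $k$th largest weight at $d'$, (a) follows. For (b), the first kind of move multiplies the weight by at most $e^\varepsilon$, and the second does not increase it. ∎

## III. A Closed Form Faithful Mechanism

The exponential mechanism with score $-h$ suppresses a color only at the rate $e^{-h/2}$. We show that its probabilities can be capped at a multiple of $e^{-h}$ at no cost in privacy.

**Theorem 1.** Let $\varepsilon>0$. For every $d$ there is a unique $\tau(d)\in(0,1]$ such that
$$M(d,v)=\min\big\{\tau(d)\,e^{-h(d,v)/2},\ 2(q-1)\,e^{-h(d,v)}\big\}$$
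sums to $1$ over $v$, and this $M$ belongs to $\mathfrak F$. Every $M'\in\mathfrak F$ satisfies $M'(d,v)\ge e^{-h(d,v)}/q$. Hence $M$ is $(q,\,2q(q-1))$-competitive.

*Proof.* The bound on $M'$ follows from Lemma 1(b) and $M'_1\ge 1/q$.

Put $y=e^{-h/2}$, $C=2(q-1)$ and $\lambda=e^{\varepsilon/2}$. The weight $y$ is $\frac12$-regular and $y_1\equiv1$. For $\tau\in[0,1]$, the total mass at $d$ is
$$\Phi(\tau,d)=\tau+\sum_{i\ge2}\min\{\tau y_i(d),\,Cy_i(d)^2\}.$$
It is continuous and strictly increasing in $\tau$, with $\Phi(0,d)=0$ and $\Phi(1,d)\ge1$. This defines $\tau(d)$. It remains to show that $\tau(d')\le\lambda\tau(d)$ for $d\sim d'$, since $M$ is then a minimum of two $1$-regular weights.

Write $\tau=\tau(d)$ and $y_i=y_i(d)$. We may assume that $\lambda\tau<1$. By Lemma 1(a),
$$\Phi(\lambda\tau,d')\ge\lambda\tau+\sum_{i\ge2}\min\{\tau y_i,\,Cy_i^2/\lambda^2\}.$$
The $i$th term is smaller than the corresponding term of $\Phi(\tau,d)$ only if $y_i<\lambda^2\tau/C$. In that case the difference is at most
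$$(1-\lambda^{-2})\,\tau y_i\le\frac{(\lambda^2-1)\tau^2}{C}\le\frac{2(\lambda-1)\tau}{C},$$
because $(\lambda+1)\tau\le2$. The $q-1$ differences total at most $(\lambda-1)\tau$. Thus $\Phi(\lambda\tau,d')\ge\Phi(\tau,d)=1$, which gives $\tau(d')\le\lambda\tau$. ∎

The same argument applies to a query with no rainbows attached.

**Corollary 1.** Given a query $\mathcal D\to\mathcal V$, let $\operatorname{len}(d,v)$ be the number of edges from $d$ to the nearest dataset with answer $v$. There is an $\varepsilon$-DP mechanism that makes the true answer a most likely output and satisfies $M(d,v)\le2(q-1)e^{-\varepsilon\operatorname{len}(d,v)}$.

*Proof.* Rank the colors at each dataset by increasing $\operatorname{len}$. Then $y=e^{-\varepsilon\operatorname{len}/2}$ is $\frac12$-regular and $y_1\equiv 1$. These are the only properties of $y$ used in the construction above. ∎

For comparison, the inverse sensitivity mechanism [10] has probabilities proportional to $e^{-\varepsilon\operatorname{len}/2}$.

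## IV. Competitive Rainbow Differential Privacy

We now reduce the factors to $\log q$ and $q^{3/2+\eta}$. Throughout this section, $\varepsilon\le1$. Define the $1$-regular weights
$$m(d,v)=\inf_{M\in\mathfrak F}M(d,v),\qquad \overline m(d,v)=\sup_{M\in\mathfrak F}M(d,v).$$
Our aim is a mechanism that lies below $q^{3/2+\eta}m$. For each of about $\log_2 q$ values of $n$, we build a component that is concentrated on the first $n$ ranks. We show that every dataset can use at least one component, and then blend the components.

The first lemma allows us to cap a mechanism and restore its total mass at a small cost in smoothness.

**Lemma 2.** Let $0<\kappa\le1$. Let $W_i,G_i$, for $i$ in a finite set $I$, be $1$-smooth functions, and let $I_0\subseteq I$ satisfy $\sum_{i\in I_0}W_i\equiv1$. Suppose that at every dataset
$$\sum_{i\in I_0:\ G_i<50W_i}W_i+\sum_{i\notin I_0}G_i\le\frac{\kappa}{20}.\tag{1}$$
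Then there is a $\kappa$-smooth $\tau:\mathcal D\to[\frac12,2]$ with $\sum_{i\in I}\min\{\tau W_i,G_i\}\equiv1$.

*Proof.* Let $\Phi(\tau,d)=\sum_{i}\min\{\tau W_i(d),G_i(d)\}$. Fix $d$, call $i\in I_0$ *good* if $G_i(d)\ge50W_i(d)$, and let $b$ be the first sum in (1) at $d$. For $\tau\le2$, the good terms contribute exactly $\tau(1-b)$. So $\Phi(\cdot,d)$ is strictly increasing on $[\frac12,2]$, and (1) gives $\Phi(\frac12,d)<1<\Phi(2,d)$. This defines $\tau=\tau(d)$. The remaining terms contribute $r=1-\tau(1-b)$, and $r\le\kappa/10$ by (1).

Let $d'\sim d$ and $\tau'=e^{\kappa\varepsilon}\tau$. For good $i$,
$$\tau'W_i(d')\le2e^2W_i(d)\le\tfrac{2e^3}{50}G_i(d')\le G_i(d').$$
Since $\sum_{I_0}W_i(d')=1$, the good terms of $\Phi(\tau',d')$ total at least
$$\tau'(1-e^\varepsilon b)\ge\tau\,(1-b-2\varepsilon b+\kappa\varepsilon/2).$$
The remaining terms total at least $e^{-\varepsilon}r\ge r-\varepsilon r$. Therefore
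$$\Phi(\tau',d')-1\ge\varepsilon\big(\tau(\kappa/2-2b)-r\big)\ge\varepsilon\kappa/10>0,$$
and so $\tau(d')\le\tau'$. ∎

Next, we define the caps. Fix $\eta\in(0,1/100]$, let $q$ be sufficiently large in terms of $\eta$ alone, and set
$$\mu=q^{\eta},\qquad\nu=q^{\eta^2},\qquad\Lambda=\mu^{11}\sqrt q,\qquad\rho=\nu q\Lambda .$$
Let $\mathcal N$ consist of $q$ and the powers of two below $q$. Let $\sigma_N(d,v)\in[0,\infty]$ be the least length of a rainbow walk that starts at rank $N$, at any dataset, and ends at $(d,v)$. For $n\in\mathcal N$, put
$$G^n(d,v)=\min\Big\{\rho\,m(d,v),\ \min_{n<N\le q}\frac{e^{\sigma_N(d,v)}}{\nu N}\Big\},$$
so that $G^q=\rho m$. Appending one move to a walk shows that $G^n$ is $1$-regular. The walk with no moves shows that
$$G^n_N(d)\le\frac1{\nu N}\qquad\text{for }N>n.\tag{2}$$

The following lemma is the main step. It says that at every dataset, one of the caps leaves ample room on its first $n$ ranks.

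**Lemma 3.** For every $z\in\mathcal D$ there are $n\in\mathcal N$ and $k\le n$ such that $k^2G^n_k(z)\ge\nu n$.

*Proof.* If $i^2m_i(z)\ge1/\Lambda$ for some $i$, take $k=i$ and $n=q$. We may thus assume that
$$m_i(z)<\frac1{\Lambda i^2}\qquad\text{for all }i.\tag{3}$$
Define
$$T_i=\sup_{M\in\mathfrak F}\frac{M_1(z)+\dots+M_i(z)}{M_i(z)}\in[1,\infty].$$
The ranks after $i$ carry at most $qM_i(z)$, so $m_i(z)\ge1/(T_i+q)$. With (3), this gives
$$T_i>\Lambda i^2-q\ge\Lambda i^2/2\qquad\text{for }i>q^{1/4}.\tag{4}$$

Suppose that a rainbow walk of length $s$ leads from rank $i$ at some dataset $y$ to rank $k<i$ at $z$. Then $\operatorname{dist}(y,z)\le s$, and Lemma 1 gives $M_k(z)\le e^sM_i(y)\le e^{2s}M_i(z)$ for all $M\in\mathfrak F$. The first $i$ ranks at $z$ carry at most $(T_k+i)M_k(z)$ when $T_k$ is finite. Hence
$$T_i\le(T_k+i)\,e^{2s}.\tag{5}$$

Now let $k$ be the largest integer with $k\le q^{1/4}$ and $T_k\le\mu^4k^{4+7\eta}$. It exists because $T_1=1$. By its definition and (4),
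$$T_k\le\mu^6k^4\le\mu^6q,\qquad\text{and}\qquad T_i>i^2\ \text{ for all }i>k.\tag{6}$$
Let $n\in\mathcal N$ be the power of two with $\mu k\le n<2\mu k$. Since $m_k(z)\ge1/(2\mu^6q)$, we have $k^2\rho\,m_k(z)\ge\nu n$.

If the lemma fails for this pair $(n,k)$, there must therefore be a rainbow walk from some rank $N>n$ to rank $k$ at $z$ whose length $s$ satisfies $e^s<\nu^2nN/k^2$. Since $2\nu^2\le\mu^{3\eta}$ and $N/k>\mu$, this implies
$$e^s\le\mu^{1+3\eta}N/k\le\min\big\{\mu^2N/k,\ (N/k)^{2+3\eta}\big\}.\tag{7}$$
We derive a contradiction in each of three ranges of $N$.

*Case 1: $N\le q^{1/4}$.* By (5) and (7),
$$T_N\le\mu^4k^{4+7\eta}(N/k)^{4+6\eta}+\mu^4N^3\le\mu^4N^{4+7\eta}\big(\nu^{-1}+\mu^{-1}\big).$$
This contradicts the maximality of $k$.

*Case 2: $q^{1/4}<N\le\sqrt q$.* By (5)–(7),
$$T_N\le(\mu^6k^4+N)\,\mu^4N^2/k^2\le2\mu^{10}\sqrt q\,N^2\le\Lambda N^2/2.$$
This contradicts (4).

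*Case 3: $N>\sqrt q$.* By (3), some $M\in\mathfrak F$ has $M_N(z)<1/(\Lambda N^2)$. We find a dataset on the walk at which $M$ has total mass less than $1$.

Let $y_0,\dots,y_\ell=z$ be the successive datasets of the walk. Let $v_t$ be the color with which the walk arrives at $y_t$, where $v_0$ is its initial color. Let $u_t=s-\varepsilon t$ be the length that remains, and set $A=e^{2s}M_N(z)$. Lemma 1 and (7) give
$$M(y_t,v_t)\le Ae^{-u_t},\qquad M_k(z)\le A\le\frac{\mu^4}{\Lambda k^2}.\tag{8}$$
Moreover, $Ae^{-u_0}\le\mu^2/(\Lambda N)\le1/(2q)$. Let $t$ be the last index with $Ae^{-u_t}\le1/(2q)$. Either $u_t=0$ or $Ae^{\varepsilon-u_t}>1/(2q)$, and in both cases
$$e^{u_t}\le1+6qA.\tag{9}$$

Let $r$ be the rank of $v_t$ at $y_t$. We bound the mass at $y_t$ in three parts. First, the ranks $i\ge r$ carry at most $\frac12$, by the choice of $t$. Second, the ranks $i\le k$ carry at most $e^{u_t}T_kA$, by Lemma 1(a) and (8).

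Third, let $k<i<r$. Since $v_\ell$ has rank at most $k$ at $z$, there is a first index $t'>t$ such that $v_{t'}$ has rank at most $i$ at $y_{t'}$. Then $M_i(y_{t'})\le Ae^{-u_{t'}}$, and Lemma 1(a) gives
$$M_i(y_t)\le Ae^{u_t-2u_{t'}}.$$
At $y_{t'-1}$, the color $v_{t'-1}$ has rank greater than $i$. A walk can thus start at rank $i$ there, move to $v_{t'-1}$, and follow the given walk to its end. Its length is $u_{t'}+\varepsilon$, so (5) and (6) yield $i^2<(T_k+i)e^{2u_{t'}+2}$. Hence
$$M_i(y_t)\le e^2Ae^{u_t}\,\frac{T_k+i}{i^2}.$$

We add the three parts and use (6), (8), (9) and $\ln q\le\mu^6$. This gives
$$\frac12\le9(A+6qA^2)(T_k+\ln q)\le18\mu^6\big(Ak^4+6qA^2k^4\big)\le18\mu^6\big(\mu^{-7}+6\mu^{-14}\big),$$
which is false for large $q$. ∎

We can now state and prove the upper bound. Its utility part uses the pointwise maximum $\overline m$, a device from universal source coding [12]; see [13] for sources with ordered probabilities. The components are blended by discounting exponentially in the distance, as in smooth sensitivity [14].

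**Theorem 2.** For every $\eta>0$ there is a constant $C_\eta$ such that, for all $\varepsilon\in(0,1]$, every rainbow graph with $q$ colors has a faithful $\varepsilon$-DP mechanism that is
$$\big(C_\eta\ln q,\ C_\eta\,q^{3/2+\eta}\big)\text{-competitive}.$$

*Proof.* It suffices to obtain the exponent $3/2+13\eta$ for $\eta\le1/100$. Theorem 1 covers bounded $q$, so we assume that $q$ is large and keep the notation above. Set
$$\zeta=\frac{\eta^2}2,\qquad\gamma=\frac1{2+\zeta},\qquad\kappa=\frac{1-2\gamma}3,\qquad\delta=\frac\kappa{80},\qquad H=\sum_{i\le q}\frac1i .$$

*Construction.* Let $\mathcal D_n$ be the set of datasets at which the conclusion of Lemma 3 holds with the value $n$. These sets cover $\mathcal D$. Define
$$\lambda_n(d)=\frac{e^{-\kappa\operatorname{dist}(d,\mathcal D_n)}}{\sum_{n'\in\mathcal N}e^{-\kappa\operatorname{dist}(d,\mathcal D_{n'})}},\qquad X^n(d,v)=\frac{G^n(d,v)^\gamma}{\sum_{i\le n}G^n_i(d)^\gamma},$$
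where $e^{-\infty}=0$. The first denominator is at least $1$. The second is positive because $m_1\ge1/q$. The weight $W^n=\lambda_nX^n$ is $(2\kappa+2\gamma)$-regular, and $\sum_n\sum_{i\le n}W^n_i\equiv1$.

We also define the $1$-regular weight
$$L=\frac\delta H\min\{\overline m,\ 2qm\}.$$
Faithfulness gives $\overline m_i\le1/i$, so $L$ has total mass at most $\delta$ at every dataset. Our mechanism is
$$M(d,v)=L(d,v)+\sum_{n\in\mathcal N}\min\big\{\tau(d)\,W^n(d,v),\ G^n(d,v)\big\}.\tag{10}$$

*Normalization and privacy.* We apply Lemma 2 to the pairs $(W^n_i,G^n_i)$, for $n\in\mathcal N$ and $i\le q$, together with the pairs $(2L_i,L_i)$. All these functions are $1$-smooth by Lemma 1(a). We let $I_0$ index the pairs $(W^n_i,G^n_i)$ with $i\le n$.

Fix a dataset $d$. By (2), the second sum in (1) is at most $\delta+|\mathcal N|H/\nu\le2\delta$. In the first sum, the indices with $\lambda_n(d)<\delta/|\mathcal N|$ contribute at most $\delta$. So do the indices with $X^n_i(d)<\delta/n$. We claim that no other index contributes.

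Indeed, let $\lambda_n(d)\ge\delta/|\mathcal N|$ and $X^n_i(d)\ge\delta/n$. Then $e^{-\operatorname{dist}(d,\mathcal D_n)}\ge(\delta/|\mathcal N|)^{1/\kappa}$. By the definition of $\mathcal D_n$ and Lemma 1(a), some $k\le n$ has
$$k^2G^n_k(d)\ge\nu n\,(\delta/|\mathcal N|)^{1/\kappa}.$$
The denominator of $X^n$ is at least $k(G^n_k)^\gamma$, so $G^n_i\ge G^n_k\,(kX^n_i)^{2+\zeta}$. At $d$ we therefore have
$$\frac{G^n_i}{W^n_i}\ge kG^n_k\Big(\frac{\delta k}{n}\Big)^{1+\zeta}\ge\delta^2q^{-\zeta}\,\frac{k^2G^n_k}{n}\ge\delta^2q^{\zeta}\Big(\frac{\delta}{|\mathcal N|}\Big)^{1/\kappa}.$$
Since $|\mathcal N|\le2+\log_2q$, the right side exceeds $50$ for large $q$. This proves the claim, and (1) follows from $4\delta=\kappa/20$.

Lemma 2 now gives a $\kappa$-smooth $\tau\ge\frac12$. As $\min\{2\tau L_i,L_i\}=L_i$, the weight (10) sums to $1$. As $3\kappa+2\gamma=1$, it is $1$-regular. Thus $M\in\mathfrak F$.

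*Losses.* We have $M\le(2q+|\mathcal N|\rho)\,m\le q^{3/2+13\eta}\,m$. So the required bound holds even for each color separately.

*Utilities.* Fix $d$, $k$ and $M'\in\mathfrak F$. At every rank with $m_i(d)\ge1/(2q)$, we have $L_i(d)=(\delta/H)\,\overline m_i(d)$. If all ranks $i\le k$ are of this kind, then
$$\sum_{i\le k}M_i(d)\ge\frac{\delta}{H}\sum_{i\le k}M'_i(d).$$
Otherwise, let $j\le k$ be the first rank with $m_j(d)<1/(2q)$. Some member of $\mathfrak F$ then puts mass at least $\frac12$ on the ranks $i<j$ at $d$. Hence $\sum_{i<j}\overline m_i(d)\ge\frac12$, and $\sum_{i\le k}M_i(d)\ge\delta/(2H)$. In both cases, $\alpha=2H/\delta$ suffices. ∎

## V. Matching Lower Bounds on Rainbow Trees

One family of trees gives both lower bounds. Each branch promotes a different color from a low rank to first place. A mechanism can prepare at the root for any one branch, but not for all of them. We do not optimize the constants, and we continue to assume that $\varepsilon\le1$.

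Let $\mathcal V=\{1,\dots,q\}$. For an integer $P\ge1$, set
$$N_0=\lfloor2^{-P}q\rfloor,\qquad J=\lfloor e^{-4}16^{-P}N_0\rfloor,\qquad K=e^{13},$$
and assume that $J\ge2$.

**Definition 4.** The rainbow tree $\mathcal T_P$ has a root $o$ with rainbow $(1,\dots,q)$. For each $N\in\{2N_0,4N_0,\dots,2^PN_0\}$, it has a path $o=x_0,x_1,\dots,x_\ell=z_N$, called *branch $N$*. On this branch, put $p_t=Ne^{-\varepsilon t}$. Let $t_*$ be the first index with $p_t<N_0$, and let $\ell$ be the first index with $p_t\le1/K$.

The rainbow of $x_t$ lists the colors other than $N$ in increasing order. Color $N$ is placed

- directly after the other colors $v\le p_t$, if $t<t_*$;
- second, if $t_*\le t<\ell$;
- first, if $t=\ell$.

We write $p_*=p_{t_*}$. Since $\varepsilon\le1$,
$$N_0/e\le p_*<N_0,\qquad e^{\varepsilon\ell}\le eKN,\qquad e^{\varepsilon(\ell-t_*)}\ge Kp_*.\tag{11}$$

**Lemma 4.** Every faithful $\varepsilon$-DP mechanism $M$ on $\mathcal T_P$ has a branch $N$ with $M_1(z_N)\le2eK/P$.

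*Proof.* The $P$ sets of colors $(N/2,N]$ are disjoint, and each has mass at least $\frac N2M(o,N)$ at the root. So $M(o,N)\le2/(PN)$ for some $N$. Then $M(z_N,N)\le e^{\varepsilon\ell}M(o,N)\le2eK/P$. ∎

**Lemma 5.** For every branch $N$ and every $2\le j\le J$, there is a strictly positive faithful $\varepsilon$-DP mechanism $M'$ on $\mathcal T_P$ with
$$M'_{j+1}(z_N)\le\frac1{N_0^2\sqrt j}\qquad\text{and}\qquad\sum_{i>j}M'_i(z_N)\le\frac18 .$$

*Proof.* We repeatedly use the following fact. If $\varphi\le\frac12$ is $1$-smooth, then so is $1-\varphi$, because $\varphi$ changes by at most $(e^\varepsilon-1)/2$ along an edge.

We first define $M'$ on each branch $N'$ for $t\le t_*$, where $p_t$ and $t_*$ refer to that branch. Put $a=1/(24\sqrt j)$. Let $\pi_t(N')=p_t$, and let $\pi_t(v)=v$ for $v\ne N'$. For colors $v\ge2$, set
$$M'(x_t,v)=\begin{cases}\dfrac{a\,p_t}{\max\{p_t,\pi_t(v)\}^2}&\text{if }N'=N,\\[3mm]\dfrac{a\,Ne^{-\varepsilon t}}{\max\{N,\pi_t(v)\}^2}&\text{if }N'\ne N.\end{cases}$$
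The formulas agree at the root. The logarithm of each entry is a piecewise linear function of $t$ with slopes $\pm\varepsilon$. Since $\sum_{v\ge1}p/\max\{p,v\}^2\le2$ for all $p>0$, the entries total at most $3a\le\frac18$. Color $1$ takes the remainder. The entries are nonincreasing in $\pi_t$, and at $t_*$ the entry of $N'$ is a largest one. So this part of $M'$ is faithful and $\varepsilon$-DP.

Let $g=j$ on branch $N$, and let $g=N_0$ on the other branches. At $x_{t_*}$, the ranks $2,\dots,g$ have a common probability $b\le\frac1{8(g-1)}\le\frac1{4g}$. On branch $N$, we have $bp_*=a$. On the others, $bp_*=ap_*^2/(NN')\ge ae^{-2}4^{-P}$. By the choice of $J$, in both cases
$$b\,p_*\sqrt g\ge1/24.\tag{12}$$

We continue each branch in three stages. Call the colors of rank greater than $g$ *low*. Their probabilities are multiplied by $e^{-\varepsilon}$ at every step, except in stage 2, where they stay fixed. A step that would pass one of the target values below stops at that value.

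1. Multiply the probabilities of ranks $2,\dots,g$ by $e^\varepsilon$ at each step until they equal $1/(4g)$. Color $1$ takes the remainder, which is at least $\frac58$.

2. Interpolate linearly, in $\lceil8/\varepsilon\rceil$ steps, to the following distribution. Each of the first $g$ ranks receives $B/g$, color $1$ receives a bonus of $\frac18$, and color $N'$ receives a bonus of $\frac1{8g}$. Here $B\in[\frac12,\frac78]$ makes the total equal to $1$. The initial and final probabilities of each color differ by a factor of at most $8$, so each step changes them by a factor of at most $1+\varepsilon$.

3. At each step, multiply the first bonus by $e^{-\varepsilon}$ and the second by $e^\varepsilon$, until both equal $1/(8\sqrt g)$. Then hold them fixed to the end of the branch. The mass $B$ takes the remainder, which is at least $\frac58$.

Every step is $\varepsilon$-DP and respects the rainbow that begins with $1,N'$. By (11) and (12), the bonuses become equal within length
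$$\ln\frac1{4gb}+\frac12\ln g+11\le\ln(6p_*)+11\le\ln(Kp_*)\le\varepsilon(\ell-t_*).$$
So colors $1$ and $N'$ are equally likely at $z_{N'}$, and $M'$ is faithful there too.

Finally, the low colors carry at most $\frac18$ throughout, and stage 2 has length at most $9$. At $z_N$, each low color therefore has probability at most
$$b\,e^{9-\varepsilon(\ell-t_*)}\le\frac{a\,e^9}{Kp_*^2}\le\frac a{N_0^2}.\qquad∎$$

**Theorem 3.** There are absolute constants $c>0$ and $q_0$ such that the following holds for all $q\ge q_0$ and $\varepsilon\in(0,1]$.

(a) On some rainbow tree with $q$ colors, every $(\alpha,\beta)$-competitive mechanism has $\alpha\ge c\ln q$.

(b) On some rainbow tree with $q$ colors, every $(\alpha,\beta)$-competitive mechanism has $\beta\ge c\,q^{3/2}$. This holds even if the only loss considered is the probability of outputting the least preferred color.

*Proof.* For (a), take $P=\lfloor\frac16\log_2q\rfloor$, so that $J\ge2$ for large $q$. Given $M$, choose $N$ by Lemma 4. Lemma 5 with $j=2$ gives a competitor with $M'_1(z_N)\ge\frac7{16}$. Thus $\alpha\ge7P/(32eK)$.

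For (b), take the constant $P=\lceil8eK\rceil$, so that $N_0$ and $J$ are $\Theta(q)$. For each $N$ and each $3\le k\le q$, attach to $z_N$ a new path with $R$ edges, ending at a vertex $y_{N,k}$. Its vertices have the rainbow of $z_N$, except that at $y_{N,k}$ the color $f(z_N)_k$ is moved to the last place.

We extend the mechanism $M'$ that Lemma 5 gives for $(N,j)$ as follows. On a path to $y_{N,k}$ with $k>j$, after $t$ steps, each color $f(z_N)_i$ with $i\ge k$ receives
$$\min\{M'_i(z_N),\ e^{-\varepsilon t}M'_k(z_N)\}.$$
The colors with $j<i<k$ keep their probabilities. The first $j$ colors are scaled up proportionally to restore the total, which is $\varepsilon$-DP because the other colors carry at most $\frac18$. On every other new path, we interpolate linearly to the uniform distribution.

There are finitely many mechanisms to extend, and all are strictly positive. For $R$ large enough, the interpolations are therefore $\varepsilon$-DP, and the minima displayed above all equal $e^{-\varepsilon R}M'_k(z_N)$ at $t=R$. The extensions are then faithful. Taking $j=\min\{k-1,J\}$ gives a competitor with
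$$M'_q(y_{N,k})\le\frac{e^{-\varepsilon R}}{N_0^2\sqrt{\min\{k-1,J\}}}.$$

Now let $M$ be $(\alpha,\beta)$-competitive. Privacy gives $M_q(y_{N,k})\ge e^{-\varepsilon R}M_k(z_N)$. Hence, for all $N$ and all $k\ge3$,
$$M_k(z_N)\le\frac{\beta}{N_0^2\sqrt{\min\{k-1,J\}}}.$$
On the branch given by Lemma 4, the first two ranks at $z_N$ carry at most $\frac12$. Therefore
$$\frac12\le\sum_{k\ge3}M_k(z_N)\le\frac\beta{N_0^2}\Big(2\sqrt q+\frac q{\sqrt J}\Big)=O\big(\beta q^{-3/2}\big).\qquad∎$$

The lower bounds carry over to the usual neighboring relation on binary records.

**Corollary 2.** Theorem 3 also holds with the tree replaced by $\mathcal D=\{0,1\}^n$, for a suitable $n$, where neighbors differ in one coordinate.

*Proof.* Every finite median graph, and in particular every finite tree, is a retract of a hypercube [15]. That is, the tree is a subgraph of some hypercube, and there is a map $r$ from the hypercube onto the tree that fixes the tree and sends neighbors to equal or neighboring vertices. Give the hypercube the rainbows $f\circ r$. Faithful $\varepsilon$-DP mechanisms on the tree pull back along $r$, as in [4], [6]. Hence an $(\alpha,\beta)$-competitive mechanism on the hypercube restricts to one on the tree. ∎

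Theorems 2 and 3 determine the worst-case utility factor up to a constant, and the exponent of the worst-case loss factor. We do not know whether the remaining factor $q^{o(1)}$ for losses can be removed.

## VI. A Three Color Example

We close by comparing Theorem 1 with the earlier mechanisms.

**Example 1.** Consider a path $d_0\sim d_1\sim\dots\sim d_n$ with $n\ge3$ odd. Let $f(d_0)=(\texttt{red},\texttt{blue},\texttt{green})$. For $i\ge1$, let $f(d_i)=(\texttt{blue},\texttt{red},\texttt{green})$ if $i$ is odd, and $f(d_i)=(\texttt{blue},\texttt{green},\texttt{red})$ if $i$ is even. We consider the error at $d_n$, that is, the probability of not outputting $\texttt{blue}$.

Every dataset is a boundary dataset. A faithful boundary homogeneous mechanism thus has $M(d_n,\texttt{red})=M(d_1,\texttt{red})\ge e^{-\varepsilon}/3$, and its error does not decay with $n$. The inverse sensitivity mechanism for the first choice has error $1/(1+e^{\varepsilon n/2})$. It is also not faithful, since it never outputs $\texttt{green}$.

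Both $\texttt{red}$ and $\texttt{green}$ have rainbow distance $\varepsilon n$ at $d_n$. For $\texttt{green}$, which is no dataset's first choice, a shortest walk switches to $\texttt{red}$ at $d_{n-1}$ and continues to $d_0$. By Theorem 1, every faithful $\varepsilon$-DP mechanism has error at least $\frac23e^{-\varepsilon n}$, and the closed form mechanism has error at most $8e^{-\varepsilon n}$. The two earlier approaches thus lose factors that grow exponentially in $n$, while the closed form mechanism loses a factor of at most $12$.
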